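# A Short Proof of the Central Limit Theorem for the Dominant Eigenvector of an Erdős–Rényi Graph with an Embedded Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Kadavankandy, Cottatellucci and Avrachenkov on the Gaussian fluctuations of the dominant eigenvector of a random graph containing a denser subgraph. One exact identity replaces the separate perturbation estimates of earlier proofs. We also correct the printed statement in two boundary regimes where it fails.

**Index Terms**

Subgraph detection, Erdős–Rényi graphs, eigenvector fluctuations, central limit theorem

## 1 Introduction and Notation

We consider an Erdős–Rényi (ER) graph in which a second ER graph is embedded on a subset of the vertices. Kadavankandy, Cottatellucci and Avrachenkov [1] test for this subgraph using the $L^1$-norm of the dominant eigenvector of the modularity matrix. Their main result, [1, Theorem 2], is a central limit theorem (CLT) for the components of that eigenvector, scaled by the square root of its eigenvalue.

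Their proof adapts the rank-one argument of Athreya et al. [2], which is the closest earlier work and the simplest earlier approach we know. It splits the error into three terms. Controlling them takes the Davis–Kahan theorem, a second-order estimate for the dominant eigenvalue, and a separate second-order estimate for one step of the power method, which involves the rest of the spectrum. Later entrywise results cover more general models with heavier tools, namely series in powers of the noise [3, 6] and leave-one-out arguments [4, 5]. Expansions with a second-order remainder in Euclidean norm are classical; see [7] for a recent general treatment.

Our contribution is twofold. First, we observe that the square-root scaling lets one solve the eigenvalue equation exactly for the error, by factoring a difference of two squares. The CLT then follows from a single remainder bound. No second-order eigenvalue estimate, no bound on the other eigenvalues and no perturbation theorem is invoked. The only results we quote are the matrix Bernstein inequality and the classical CLT, both of which [1] also uses. Second, in a separate argument, we treat subgraphs that are nearly cliques. These lie outside the proof in [1], and the limiting variance can be different.

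Two ingredients are borrowed. Passing from a norm bound to a single component by exchangeability comes from [2] and is also used in [1]. Inequality (9) below is the standard rank-one form of the argument of Davis and Kahan [8], and we prove it where it is used. We have not seen identity (6) used for this purpose, although it is elementary enough to have appeared elsewhere.

**Notation:** Vectors and matrices are in bold. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\mathbf J$ for the all-ones matrix. All parameters may depend on $n$, and limits are taken as $n\to\infty$. The symbols $O_p$ and $o_p$ have their usual meaning and, for vectors, refer to the norm. As in [1], $f=\Omega(g)$ means $g=O(f)$. Positive constants are denoted by $c$, $C$ and $K$.

Section 2 states the problem. Sections 3.1 and 3.2 contain the whole proof of the CLT. Section 3.3 treats near-cliques, Section 4 gives two counterexamples to the printed statement, and Section 5 concludes.

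## 2 The Embedded Subgraph Model and Problem Statement

Let $S=\{1,\dots,m\}$ be the vertex set of the subgraph. Let $p_b\in(0,1)$ and $p_s\in(0,1]$ be the edge probabilities of the background graph and of the subgraph. Put
$$p_1=1-(1-p_b)(1-p_s),\qquad \delta_p=p_1-p_b=p_s(1-p_b),\qquad \theta=m\delta_p,$$
and let $\sigma_1^2=p_1(1-p_1)$ and $\sigma_b^2=p_b(1-p_b)$.

The symmetric $n\times n$ adjacency matrix $\mathbf A$ has independent Bernoulli entries on and above the diagonal. Their mean is $p_1$ on $S\times S$ and $p_b$ elsewhere. This is hypothesis $\mathcal H_1$ of [1]. With $\mathbf v=\mathbf 1_S/\sqrt m$ and $\mathbf W=\mathbf A-\mathbb E\mathbf A$, the modularity matrix is
$$\boldsymbol{\mathcal A}=\mathbf A-p_b\mathbf J=\theta\,\mathbf v\mathbf v^T+\mathbf W .$$

Let $\lambda$ be its largest eigenvalue and $\mathbf u$ a corresponding unit eigenvector, with sign chosen so that $\alpha:=\mathbf u^T\mathbf v\ge0$. Set
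$$\mathbf x=\sqrt\lambda\,\mathbf u,\qquad \bar{\mathbf x}=\sqrt\theta\,\mathbf v=\sqrt{\delta_p}\,\mathbf 1_S .$$
We will see that $\lambda>0$ and that $\mathbf u$ is unique with probability tending to one. The definition of $\mathbf x$ on the remaining event does not matter.

The conditions of [1] are the following.

**Condition 1.** $np_b\gg\log^6 n$.

**Condition 2.** $mp_1\le np_b$.

**Condition 3.** $\theta=\Omega\big((np_b\log n)^{2/3}\big)$.

**Condition 4.** $mp_b=\Omega(1)$.

Under them, [1, Theorem 2] asserts that
$$\sqrt{\frac{m\delta_p}{p_1(1-p_1)}}\,\big(x_i-\sqrt{\delta_p}\big)\xrightarrow{\mathcal D}\mathcal N(0,1)\qquad\text{for } i\le m,\tag{1}$$
$$\sqrt{\frac{m\delta_p}{p_b(1-p_b)}}\;x_i\xrightarrow{\mathcal D}\mathcal N(0,1)\qquad\text{for } i>m.\tag{2}$$

**Discussion of the Conditions:** The proof in [1] makes two tacit assumptions. Its check of the Lindeberg condition uses Condition 4 in the sense $mp_b\to\infty$. Its Lemmas 7 and 8 absorb $1/(1-p_1)$ into a constant, so $p_1$ is taken to be bounded away from 1. Section 4 shows that the statement is false if either assumption is simply dropped.

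We prove that the first assumption is necessary and sufficient for (2), and we weaken the second. We do not need Condition 1.

## 3 Analysis

Conditions 2 and 3 are assumed throughout this section. They give
$$\theta\le(n-m)p_b,\qquad np_b\le \frac{C\theta^{3/2}}{\log n},\qquad \theta\ge c\log^2 n.\tag{3}$$
The first two inequalities restate the conditions, and the third follows by combining them.

### 3.1 Noise bounds under $\mathcal H_1$

**Lemma 1.** *We have*
$$\|\mathbf W\|=O_p(\theta^{3/4}),\qquad \mathbb E\|\mathbf W\mathbf v\|^2\le 2np_b(1-p_b),\qquad \mathbb E(\mathbf v^T\mathbf W\mathbf v)^2\le2(1-p_b).\tag{4}$$

*Proof:* Condition 2 and $p_1\ge p_b$ give $m\sigma_1^2\le n\sigma_b^2$. Hence the variances in any row of $\mathbf W$ sum to at most $2n\sigma_b^2$. By independence,
$$\mathbb E\|\mathbf W\mathbf v\|^2=m\sigma_1^2+(n-m)\sigma_b^2\le2n\sigma_b^2,\qquad \mathbb E(\mathbf v^T\mathbf W\mathbf v)^2\le2\sigma_1^2\le2(1-p_b).$$

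For the norm we use the matrix Bernstein inequality [9, Theorem 1.4]. It states that independent, centered, symmetric $n\times n$ matrices $\mathbf X_k$ with $\|\mathbf X_k\|\le1$ and $\|\sum_k\mathbb E\mathbf X_k^2\|\le D$ satisfy
$$\mathbb P\Big\{\Big\|\sum_k\mathbf X_k\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2/2}{D+t/3}\Big),\qquad t\ge0.$$
Write $\mathbf W$ as a sum with one term for each pair $i\le j$. Then $\sum_k\mathbb E\mathbf X_k^2$ is the diagonal matrix of the row sums of the variances, so we may take $D=2np_b$. By (3), the bound tends to zero for $t=K\theta^{3/4}$ with $K$ large enough. $\square$

Since $\theta\to\infty$, the event $\mathcal E=\{\|\mathbf W\|\le\theta/4\}$ has probability tending to one. Also $\mathbf v^T\boldsymbol{\mathcal A}\mathbf v\le\lambda\le\|\boldsymbol{\mathcal A}\|$, so
$$|\lambda-\theta|\le\|\mathbf W\|,\qquad\text{and hence}\qquad \lambda/\theta\xrightarrow{p}1.\tag{5}$$

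### 3.2 Eigenvector distribution under $\mathcal H_1$

**Theorem 1.** *Assume Conditions 2 and 3.*

*(a) The limit (1) holds if $(1-p_s)\log n\to\infty$. In particular, it holds whenever $p_1$ is bounded away from 1.*

*(b) The limit (2) holds if and only if $mp_b\to\infty$.*

The proof compares $\sqrt\lambda(\mathbf x-\bar{\mathbf x})$ with $\mathbf W\mathbf v$, whose components are centered and scaled binomial variables. The comparison is deterministic.

**Lemma 2.** *On $\mathcal E$, the vector $\mathbf u$ is unique, and*
$$\sqrt\lambda\,(\mathbf x-\bar{\mathbf x})=\mathbf W\mathbf u-\rho\,(\mathbf u^T\mathbf W\mathbf u)\,\mathbf v,\qquad\text{where }\ \rho=\frac{\sqrt\theta}{\sqrt\lambda+\alpha\sqrt\theta}.\tag{6}$$
*Consequently $\mathbf r:=\sqrt\lambda(\mathbf x-\bar{\mathbf x})-\mathbf W\mathbf v$ satisfies*
$$\|\mathbf r\|\le2\,|\mathbf v^T\mathbf W\mathbf v|+20\,\|\mathbf W\|\,\|\mathbf W\mathbf v\|/\theta.\tag{7}$$

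*Proof:* The eigenvalue equation and its inner product with $\mathbf u$ read
$$\lambda\mathbf u=\theta\alpha\mathbf v+\mathbf W\mathbf u,\qquad \lambda-\theta\alpha^2=\mathbf u^T\mathbf W\mathbf u.\tag{8}$$
By (5), $\lambda\ge3\theta/4$, so the second equation excludes $\alpha=0$. Thus no dominant eigenvector is orthogonal to $\mathbf v$, and $\mathbf u$ is unique. The first equation gives
$$\sqrt\lambda\,(\mathbf x-\bar{\mathbf x})=\lambda\mathbf u-\sqrt{\lambda\theta}\,\mathbf v=\mathbf W\mathbf u-\sqrt\theta\,\big(\sqrt\lambda-\alpha\sqrt\theta\big)\mathbf v.$$
The second says that $(\sqrt\lambda-\alpha\sqrt\theta)(\sqrt\lambda+\alpha\sqrt\theta)=\mathbf u^T\mathbf W\mathbf u$. This proves (6).

Let $\mathbf g=\mathbf u-\mathbf v$. Then $\|\mathbf g\|^2=2(1-\alpha)\le2(1-\alpha^2)=2\|\mathbf u-\alpha\mathbf v\|^2$. By (8), $\lambda(\mathbf u-\alpha\mathbf v)$ is the projection of $\mathbf W\mathbf u$ onto $\mathbf v^\perp$. Therefore
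$$\tfrac34\theta\|\mathbf g\|\le\sqrt2\,\|\mathbf W\mathbf u\|\le\sqrt2\big(\|\mathbf W\mathbf v\|+\tfrac14\theta\|\mathbf g\|\big),\qquad\text{so}\qquad\|\mathbf g\|\le4\|\mathbf W\mathbf v\|/\theta.\tag{9}$$
By (6),
$$\mathbf r=\mathbf W\mathbf g-\rho\big(\mathbf v^T\mathbf W\mathbf v+(\mathbf u+\mathbf v)^T\mathbf W\mathbf g\big)\mathbf v.$$
Since $\rho\le2$, we get $\|\mathbf r\|\le2|\mathbf v^T\mathbf W\mathbf v|+5\|\mathbf W\|\|\mathbf g\|$, and (7) follows. $\square$

*Proof of Theorem 1:* Set $\mathbf r=\mathbf 0$ outside $\mathcal E$. By (7), (4) and (3),
$$\|\mathbf r\|^2=O_p\Big((1-p_b)\Big(1+\frac{np_b}{\sqrt\theta}\Big)\Big)=O_p\Big(\frac{(1-p_b)\,\theta}{\log n}\Big).$$

Fix $i$. Let $(N,\sigma)=(m,\sigma_1)$ if $i\le m$, and $(N,\sigma)=(n-m,\sigma_b)$ if $i>m$. Relabeling the vertices within $S$, or within its complement, preserves the law of $\mathbf W$ and permutes the components of $\mathbf r$. So the $N$ components in the class of $i$ are exchangeable. At most $N/K$ of them can satisfy $Nr_j^2>K\|\mathbf r\|^2$, which gives
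$$\mathbb P\{Nr_i^2>K\|\mathbf r\|^2\}\le1/K\qquad\text{for every }K>0.\tag{10}$$

For $i>m$ we have $N\sigma^2\ge\theta(1-p_b)$ by (3). For $i\le m$ we have $N\sigma^2=mp_1(1-p_b)(1-p_s)\ge\theta(1-p_b)(1-p_s)$. Hence $r_i^2/\sigma^2$ is $O_p(1/\log n)$ in case (b) and $O_p\big(1/((1-p_s)\log n)\big)$ in case (a). In both cases it is $o_p(1)$.

Let $Z_i=(\mathbf W\mathbf v)_i/\sigma$. This is the standardization of the binomial variable $\sum_{j\le m}A_{ij}$, which has variance $m\sigma^2$. Using (5), we have shown that
$$\frac{\sqrt\theta}{\sigma}(x_i-\bar x_i)=Z_i+o_p(1).\tag{11}$$

If $m\sigma^2\to\infty$, then $Z_i\xrightarrow{\mathcal D}\mathcal N(0,1)$ by the binomial CLT. Otherwise, along a subsequence, $Z_i$ takes values in a lattice whose spacing is bounded below, so it cannot have this limit.

In case (a), $p_1\ge p_s$ gives $m\sigma_1^2\ge\theta(1-p_s)$, which tends to infinity by (3). In case (b), $m(1-p_b)\ge\theta$ gives $\frac12\min(mp_b,\theta)\le m\sigma_b^2\le mp_b$. So $m\sigma_b^2\to\infty$ exactly when $mp_b\to\infty$. $\square$

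This completes the proof of [1, Theorem 2] throughout the range treated there. Keeping $\|\mathbf W\mathbf v\|$ in (7), in place of a second factor $\|\mathbf W\|$, saves a factor $\sqrt{\log n}$. This is why Condition 3 suffices as printed, whereas step (29) of [1] needs $\theta/(np_b\log n)^{2/3}\to\infty$.

### 3.3 Eigenvector distribution for near-cliques

Theorem 1 does not depend on this subsection. When $p_s\to1$ quickly, the edges inside $S$ carry little noise, and paths of length two through the background graph can compete with them. The next result describes the effect, using (6) and an expansion in powers of $\mathbf W$ in the spirit of [3, 6]. Put
$$V=m\sigma_1^2,\qquad \tau^2=m(n-m)\sigma_b^4/\theta^2,\qquad s^2=V+\tau^2.$$

**Theorem 2.** *Assume Conditions 2 and 3, and suppose that $s\to\infty$. Then for $i\le m$,*
$$\frac{\sqrt{m\theta}}{s}\big(x_i-\sqrt{\delta_p}\big)\xrightarrow{\mathcal D}\mathcal N(0,1).$$
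*In particular, whenever $mp_1(1-p_1)\to\infty$, the limit (1) holds if and only if $\tau^2=o(V)$.*

*Proof:* Let $T_k=\sqrt m\,(\mathbf W^k\mathbf v)_i$ and $a_k=\mathbf v^T\mathbf W^k\mathbf v$. Define the weight of a walk as the product of the entries of $\mathbf W$ along it. Then $T_k$ is the total weight of the walks of length $k$ from $i$ to $S$, and $a_k$ is the average of $T_k$ over $i\in S$.

*Expansion.* We work on $\mathcal E$. By (4) and (9), $a_1=O_p(1)$ and $\mathbf g=O_p(\theta^{-1/4})$. Hence
$$\alpha=1-\tfrac12\|\mathbf g\|^2=1+O_p(\theta^{-1/2}),\qquad \mathbf u^T\mathbf W\mathbf u=a_1+(\mathbf u+\mathbf v)^T\mathbf W\mathbf g=O_p(\theta^{1/2}).$$
By (8), each of $\lambda/\theta$, $2\rho$ and $\beta:=\theta\alpha/\lambda$ equals $1+O_p(\theta^{-1/2})$, and $\mathbf u=\beta\mathbf v+\mathbf W\mathbf u/\theta+O_p(\theta^{-3/4})$. Substituting this relation into itself twice gives
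$$\mathbf u=\beta\mathbf v+\frac{\mathbf W\mathbf v}{\theta}+\frac{\mathbf W^2\mathbf v}{\theta^2}+O_p(\theta^{-3/4}),\qquad\text{so}\qquad \mathbf u^T\mathbf W\mathbf u=\frac{2a_2}{\theta}+\frac{3a_3}{\theta^2}+O_p(1).$$
Insert both expressions into (6). The remainder is a vector of norm $O_p(1)$ whose components in $S$ are exchangeable, so (10) applies to it. We obtain
$$\sqrt{m\lambda}\,\big(x_i-\sqrt{\delta_p}\big)=\beta T_1+\frac{T_2-a_2}{\theta}+\frac{T_3-\frac32a_3}{\theta^2}+O_p(1).\tag{12}$$

*Moment bounds.* Let $D=2np_b=O(\theta^{3/2})$ and $Q_j=\sum_kW_{jk}^2$. Each of $V$, $\mathbb EQ_j$ and $\operatorname{Var}Q_j$ is at most $D$, so $\mathbb EQ_j^2\le2D^2$ for large $n$.

Consider any family of walks from $i$ of length at most three with no repeated edge. Their weights are centered, and they are uncorrelated unless the edge sets coincide. At most six such walks share an edge set. So the total weight has second moment at most six times the sum, over the family, of the products of the edge variances.

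*The quadratic term.* For $j>m$ let $Y_j=\theta^{-1}W_{ij}\sum_{k\in S\setminus\{i\}}W_{jk}$, and let $Y=\sum_{j>m}Y_j$. Then
$$T_2=Q_i+\theta Y+\sum_{j\in S}\ \sum_{k\in S\setminus\{i\}}W_{ij}W_{jk},$$
and the double sum has second moment at most $6V^2$.

Next, $a_2=\sum_j(\mathbf W\mathbf v)_j^2$ has the same mean as $Q_i$. Its terms with $j\le m$ are nonnegative and have total mean $V$. Its terms with $j>m$ are independent, each with variance at most $4\sigma_b^2$. Since $V\le s\sqrt D$, it follows that
$$T_2-a_2=\theta Y+O_p\big(V+\sqrt D\big)=\theta Y+o_p(\theta s).$$

*The cubic term.* Let $\boldsymbol\Sigma$ be the matrix with entries $\operatorname{Var}W_{jk}$. Its row sums are at most $D$, so $\|\boldsymbol\Sigma\|\le D$. For large $n$, the walks in $T_3$ with no repeated edge have total weight with second moment at most
$$\frac6m\mathbf 1_S^T\boldsymbol\Sigma^3\mathbf 1_S\le\frac{6D}m\|\boldsymbol\Sigma\mathbf 1_S\|^2=6D(V^2+\theta^2\tau^2)\le6D\theta^2s^2 .$$

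A walk $(i,j,k,l)$ repeats an edge in three disjoint cases: $k=i$; $k\ne i$ and $l=j$; and $k=j\ne i$ and $l=i$. These contribute, respectively,
$$Q_iT_1,\qquad\sum_{j\in S}W_{ij}\big(Q_j-W_{ij}^2\big),\qquad\sum_{j\ne i}W_{ij}^2W_{jj}.$$
The first has absolute mean at most $D\sqrt{2V}$ by the Cauchy–Schwarz inequality. So does the second, since its terms are centered and uncorrelated, each with second moment at most $2D^2\sigma_1^2$. The third has absolute mean at most $D$. Altogether,
$$\mathbb E|a_3|\le\mathbb E|T_3|=O(\theta^{7/4}s)=o(\theta^2s).$$

*Conclusion.* The right side of (12) is therefore $\sum_{j\le m}W_{ij}+\sum_{j>m}Y_j+o_p(s)$. These $n$ summands are centered and depend on disjoint sets of edges, so they are independent. Their variances sum to $V+(1-1/m)\tau^2=(1+o(1))s^2$. Their fourth moments sum to at most
$$V+\tau^2(1+3m\sigma_b^2)/\theta^2=O(s^2).$$
Lyapunov's theorem [10, Theorem 27.3] gives a standard normal limit for a standardized sum of independent centered variables whose fourth moments sum to $o(\text{variance}^2)$. It applies because $s\to\infty$. Together with (5), this proves the first claim.

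The left side of (1) is $s/\sqrt V$ times the variable in the first claim. So (1) holds exactly when $s^2/V\to1$. $\square$

## 4 Examples

Both examples satisfy Conditions 1–4 as printed. They show that any correct version of [1, Theorem 2] needs qualifications of the kind made in Theorem 1.

**Bounded $mp_b$.** Take $m=\lceil\sqrt n\rceil$, $p_b=1/m$ and $p_s=1/2$. For $i>m$, the number of neighbors of $i$ in $S$ converges in law to a Poisson variable $P$ with mean 1. By (11), the left side of (2) converges in law to $P-1$, which is not Gaussian.

**A near-clique.** Take $m=\lceil n^{3/4}\rceil$, $p_b=1/2$ and $p_1=1-n^{-1/2}$. Then $V/n^{1/4}\to1$ and $\tau^2/n^{1/4}\to1/4$. By Theorem 2, the left side of (1) converges in law to $\mathcal N(0,5/4)$.

## 5 Conclusions and Future Work

The CLT of [1] follows from identity (6), a norm bound on the noise and the symmetry of the model. By (11), the fluctuation of each component is, to leading order, that of the number of neighbors the vertex has in the subgraph.

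Under Conditions 2 and 3, Theorem 1(b) determines exactly when (2) holds. Theorem 2 does the same for (1) whenever the variance $mp_1(1-p_1)$ of this neighbor count diverges. We make no claim about components in $S$ when $V$ and $\tau$ both stay bounded. In that regime the neighbor count is not asymptotically Gaussian, and the proof in [1] does not apply either.

Identity (6) does not depend on Condition 3, so it may also be a useful starting point for weaker signals.
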